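# Exact testing inference in mixed linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett corrections reduce the size error of tests on fixed effects, whether the covariance structure is linear or not. We ask whether the error can be removed, and find a sharp contrast between algebraic and transcendental structures. Under Gaussian serial correlation, or Matérn spatial correlation, at generic sites, exact tests cannot exploit replication within units. With $N$ units, their two-sided power against small effects is at most about $2^{N-1}\alpha$, however many measurements are taken, and a sign test attains this bound. Under an algebraic structure, even in an unbalanced design with $T$ observations, there is an exactly chi-squared statistic whose average power is optimal up to $O(T^{-2+\eta})$, for any $\eta>0$. In an autoregressive example, such a statistic exists if and only if the ratio of two time gaps is rational.

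*Keywords:* Bartlett correction; Fixed effects; Mixed linear models; Nonlinear covariance structure; Similar tests.

## 1. Introduction

Inference on the fixed effects of a mixed linear model usually rests on an approximation, because the null distributions of the standard statistics involve unknown covariance parameters. Rothenberg (1984) expanded the size and power of the classical tests, and Kenward and Roger (1997) adjusted the Wald statistic. Zucker et al. (2000) derived Bartlett corrections for the likelihood ratio test and its Cox–Reid modification. Melo et al. (2008) extended those corrections to vector hypotheses and nonlinear covariance structures, with autocorrelated errors in mind. Their formulas use only the covariance matrix and two of its derivatives, so they treat all smooth structures alike.

The ideal behind this work is an *exact*, or similar, test: one that rejects with probability $\alpha$ at every null parameter value. Exact tests are known for balanced designs and some special unbalanced ones (Khuri et al., 1998). They can also be obtained by flipping the signs of contrasts, generally with a loss of efficiency (Halkiewicz, 2026). Wijsman (1958) and Linnik (1968) studied them in exponential families of fixed dimension. To our knowledge, it has not been determined how powerful an exact test can be in an unbalanced mixed model.

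We show that nonlinearity of the covariance structure, which is harmless for the Bartlett correction, can decide this question. For several standard serial and spatial correlation functions, exactness on any small interval of the decay parameter forces exactness under all within-unit correlations. This destroys the information that replication within units provides. At the 5% level, the limiting power is at most 0.05, 0.1, 0.2, 0.4 and 0.8 for one to five units. For algebraic structures we prove the opposite: the size error can be removed altogether, with no loss of power at the order at which Bartlett corrections operate.

The negative results differ from those of Preinerstorfer and Pötscher (2016), which are driven by nearly singular covariance matrices. Ours hold in well-conditioned models. That generic designs can produce unexpected completeness is known from Messig and Strawderman (1993); see also Mattner (1996). Our use of Markov's polynomial inequality follows Nisan and Szegedy (1994). The positive result builds on Wijsman's idea of generating similar tests by differential operators, combined with the Gaussian identity of Stein (1986). Its optimality is proved by a Bayesian argument in the spirit of Bickel and Ghosh (1990).

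Section 2 sets out the model, and Section 3 states the main results. Section 4 treats an example in which both kinds of behavior occur, and Section 5 closes with limitations. The proofs occupy three appendices.

## 2. Mixed linear models

For independent units $i=1,\dots,N$, let
$$
y_i=X_i\beta+Z_ib_i+w_i+e_i .
$$
The random effects $b_i\sim\mathcal N(0,G)$, the serial or spatial term $w_i\sim\mathcal N(0,\sigma^2R_i)$ and the measurement error $e_i\sim\mathcal N(0,\nu^2I)$ are independent, and $R_i$ is a correlation matrix (Diggle, 1988). Stacking all $T$ observations gives
$$
Y\sim\mathcal N\big(X^{(1)}\psi+X^{(2)}\varsigma,\ \Sigma\big),\qquad
\Sigma=\bigoplus_i\big(Z_iGZ_i^\top+\sigma^2R_i+\nu^2I\big). \tag{1}
$$
The design has full column rank, $\psi\in\mathbb R^p$ is of interest, and $\varsigma$ contains the other fixed effects. We test $\mathcal H_0:\psi=0$; other null values are handled by shifting $Y$.

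A test is a measurable function $\varphi(Y)\in[0,1]$. Its *two-sided power* at $\psi$ is the mean of its rejection probabilities at $\psi$ and $-\psi$. By continuity, every unbiased test is exact. We write $LR$ for the likelihood ratio statistic and $LR^*=LR/\{1+O(T^{-1})\}$ for its Bartlett-corrected version.

## 3. Exact tests

### 3.1 Serial and spatial correlation

Suppose that unit $i$ is measured at distinct times or sites $t_{ij}\in\mathbb R^k$, and that $(R_i)_{jl}=c(\lambda,|t_{ij}-t_{il}|)$ is positive definite for each $\lambda>0$. Assume that, for $d>0$, the function $c(\cdot,d)$ is positive and real analytic, with
$$
-\lambda^{-1}\log c(\lambda,d)\to d^{\kappa}\qquad(\lambda\to\infty).
$$
This covers $\exp(-\lambda d^\kappa)$ for $0<\kappa\le2$. It also covers the Matérn family of any fixed smoothness, for which $\kappa=1$.

Call the design *generic* if the numbers $|t_{ij}-t_{il}|^\kappa$, over all $i$ and $j<l$, are linearly independent over $\mathbb Q$. Unless $k=\kappa=1$, almost every design is generic. Indeed, a rational combination of these numbers is analytic in the sites. Differentiating once in $t_{ij}$ and once in $t_{il}$ isolates one term, which vanishes on no open set unless its coefficient is zero.

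Let $\mathrm E_\mu$ denote expectation under $\mathcal N(X^{(2)}\varsigma+\mu,\Sigma)$. For $s\in\{-1,1\}^N$, let $s\cdot\mu$ be $\mu$ with its $i$th block $\mu_i$ multiplied by $s_i$.

**Theorem 1.** *Let the design be generic, and fix $\varsigma$, $G$, $\sigma^2>0$ and $\nu^2\ge0$. Suppose that $\mathrm E_0\varphi=\alpha$ for all $\lambda$ in some open interval. Then, for every $\lambda>0$ and $\mu\in\mathbb R^T$,*
$$
\Big|2^{-N}\sum_s\mathrm E_{s\cdot\mu}\varphi-\alpha\Big|\le(1+7\varepsilon)^N-1,\qquad \varepsilon=\frac{\max_j|\mu_j|}{\sigma_0}, \tag{2}
$$
*where the maximum is over all $T$ coordinates and $\sigma_0^2\ge\nu^2$ is the smallest eigenvalue of $\Sigma$. In particular, taking $\mu=X^{(1)}\psi$, the two-sided power at $\psi$ is at most $2^{N-1}\{\alpha+(1+7\varepsilon)^N-1\}$.*

The bound does not involve $T$. For a single spatial field ($N=1$), every unbiased test has power at most $\alpha+14\varepsilon$, at every sample size. The leading constant is sharp.

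**Corollary 1.** *Fix $N$ and consider generic designs and alternatives with $\varepsilon\to0$. Suppose that each unit has a vector $a_i$ with $a_i^\top X^{(2)}_i=0$ and $a_i^\top\mu_i/\operatorname{sd}(a_i^\top y_i)\to\infty$. Then the supremum of the two-sided power over exact tests converges to*
$$
\min\{1,\ 2^{N-1}\alpha\}.
$$

*Proof.* Theorem 1 gives the upper bound. Under $\mathcal H_0$ the signs of the $a_i^\top y_i$ are independent and fair. If they all agree, reject with probability $\min\{1,2^{N-1}\alpha\}$. Otherwise reject with the probability that makes the size $\alpha$. Under either alternative the signs agree with probability tending to one. ∎

For example, switch a treatment on and off within each unit, and let its effect be $T^{-1/4}$. If $\nu>0$ and the eigenvalues of the $R_i$ stay bounded, the effect is estimated with vanishing relative error. Yet an exact 5% test can detect it with probability tending to one only if there are at least six units.

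The continuous-time autoregression has $k=\kappa=1$, and its distances are never generic when a unit has three or more times. Even so, merely allowing for this autocorrelation has the same cost when none is present.

**Theorem 2.** *Let $c(\lambda,d)=e^{-\lambda d}$ and $k=1$. Suppose that the gaps between successive times, over all units, are linearly independent over $\mathbb Q$. Fix $\varsigma$, $G$ and $\nu^2>0$, and let $\mathrm E_0\varphi=\alpha$ on a nonempty open set of $(\sigma^2,\lambda)$. Then, at $\sigma^2=0$, the left side of (2) is at most*
$$
\nu^{-2}\,|\mu|\,\max_j|\mu_j|\,\exp\{|\mu|^2/(2\nu^2)\}.
$$

The limit in Corollary 1 therefore also holds here, whenever this bound tends to zero. That allows $|\mu|\to\infty$.

### 3.2 Algebraic covariance structures

We now let $T\to\infty$ with a fixed number of parameters. In place of the block structure in (1), assume that $\Sigma(\omega)=\sum_{j=1}^d\theta_j(\omega)Q_j$, with known symmetric matrices $Q_j$, and that the following conditions hold.

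**(A1)** The map $\theta$ is a smooth injective immersion of an open convex set $\Omega\subset\mathbb R^m$. There are polynomials $\Phi_1,\Phi_2,\dots$, finite in number, that vanish on $\theta(\Omega)$ and whose Jacobian has rank $d-m$ there. None of these objects depends on $T$.

**(A2)** The norms $\|Q_j\|$ are bounded. The eigenvalues of $\{\operatorname{tr}(Q_jQ_k)/T\}$ are bounded away from zero, and so are those of $\Sigma(\omega)$ on each compact subset of $\Omega$.

Condition (A1) holds for every linear structure. Away from singular points, it also holds for factor-analytic $G$ and for autoregressive errors at integer times in a bounded range. Condition (A2) is the usual regime of many units of bounded size. Every unit may have its own design. As in Shedden and Ekvall (2026), only $\Sigma$ need be positive definite, so a singular $G$ can be an interior point.

Fix a bounded open convex set $\Omega_0$ with closure in $\Omega$, and a compact set $K\subset\Omega_0$. Likelihoods are maximized over $\overline\Omega_0$.

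**Theorem 3.** *Assume (A1) and (A2), and let $0<\eta<1/2$ and $A\ge4$. For every $T$ there is a randomized statistic $\zeta\in\mathbb R^p$ with the following properties.*

*(a) Under $\mathcal H_0$, $\zeta\sim\mathcal N_p(0,I)$ exactly, for all $\varsigma$ and all $\omega\in\Omega$.*

*(b) Uniformly over all $\beta$ and over $\omega\in K$, with probability $1-O(T^{-A})$,*
$$
\big|\min(|\zeta|^2,\log T)-\min(LR,\log T)\big|\le T^{-1+\eta}.
$$

Thus $|\zeta|^2$ is exactly $\chi^2_p$. Let $\varphi_e$ reject when $|\zeta|^2$ exceeds the upper $\alpha$ point $c_\alpha$ of that distribution.

To compare powers, draw $\omega$ from a $C^1$ density $\Pi$ supported in $K$, with $|\nabla\Pi|\le C_\iota\Pi^{1-\iota}$ for every $\iota\in(0,1)$. The usual smooth bump functions qualify. Then draw $\mathcal I^{1/2}\psi$ uniformly from the sphere of radius $\mu_0>0$, where $\mathcal I$ is the information for $\psi$ with $\varsigma$ unknown. Let $\mathcal P(\varphi)$ be the resulting average power, and let $\mathcal S(\varphi)$ be the null rejection probability averaged over $\Pi$.

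**Theorem 4.** *Under the same assumptions there is a constant $C_0>0$ such that, uniformly over tests invariant under $Y\mapsto Y+X^{(2)}\varsigma$,*
$$
\mathcal P(\varphi)\le\mathcal P(\varphi_e)+C_0\{\mathcal S(\varphi)-\alpha\}+O(T^{-2+2\eta}).
$$
*Equality holds for the tests that reject when $LR$ or $LR^*$ exceeds $c_\alpha$.*

So no invariant level $\alpha$ test, exact or not, improves on $\varphi_e$ by more than $O(T^{-2+2\eta})$. To this order, any advantage of the likelihood ratio test is due to its size distortion.

## 4. An example with two visits

Two groups of $N$ units are each measured twice. The gap between visits is $1$ in the first group and $h$ in the second. Each group has its own mean and variance. The two measurements of a unit have correlation $\rho_1=e^{-\lambda}$ in the first group and $\rho_2=e^{-h\lambda}$ in the second. We test whether the first mean is zero.

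**Theorem 5.** *In this model, a statistic with the properties in Theorem 3 exists if and only if $h$ is rational.*

*If $h$ is irrational and $N\ge2$, Student's test on the $N$ unit averages of the first group maximizes the two-sided power among all exact tests. If $h$ is rational and $\omega\in K$, the two-sided power of $\varphi_e$ at noncentrality $\mu_0^2$ exceeds that of Student's test by*
$$
\frac{\mu_0c^2\phi(c)e^{-\mu_0^2/2}\sinh(\mu_0c)}{4N}\cdot\frac{h^2\sinh^2\lambda}{h^2\sinh^2\lambda+\sinh^2(h\lambda)}+o(N^{-1}), \tag{3}
$$
*where $c=c_\alpha^{1/2}$ and $\phi$ is the standard normal density.*

The polynomial requirement in (A1) therefore cannot be dropped.

## 5. Concluding remarks

The possibility of powerful exact inference depends on the algebraic relations among the entries of $\Sigma$. Local expansions do not reveal these relations. When they describe the model, the size error can be removed at almost no cost. When there are too few of them, exact tests must guard against covariance matrices far outside the model.

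Three limitations should be noted. Theorems 1 and 2 do not restrict conservative tests, such as those of Müller and Watson (2021), or approximate ones. Theorem 2 concerns power at $\sigma^2=0$, and we do not know whether the same collapse occurs for autoregressive errors with fixed $\sigma^2>0$. Finally, Theorem 3 is an existence result: its statistic is randomized, its constants are not explicit, and it is pure noise for small $T$. We make no claim about its numerical performance.

## Appendix A. Proofs of Theorems 1 and 2

**Lemma A1.** *Let $g$ be real analytic on a convex open set containing $0$. Let $x(\lambda)$, $\lambda>0$, be an analytic curve in that set, with positive coordinates satisfying $-\lambda^{-1}\log x_l(\lambda)\to e_l>0$. Suppose that the $e_l$ are linearly independent over $\mathbb Q$. If $g(x(\lambda))=0$ on an open interval, then $g=0$.*

*Proof.* By analyticity, $g(x(\lambda))=0$ for all $\lambda>0$. Near $0$ write $g=\sum g_\gamma x^\gamma$, where $|g_\gamma|\le C^{1+|\gamma|}$. The numbers $\gamma\cdot e$ are distinct, and only finitely many lie below any bound.

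Suppose that $g\ne0$. It cannot be a single monomial, so let $e'<e''$ be the two smallest values of $\gamma\cdot e$ with $g_\gamma\ne0$. For small $\iota>0$ and large $\lambda$, the first term has modulus at least a constant times $e^{-\lambda(1+\iota)e'}$. The other terms sum to $O(e^{-\lambda(1-\iota)e''})$. This is a contradiction. ∎

**Lemma A2.** *Let $\Sigma\succeq\sigma_0^2I$ be a covariance matrix. Suppose that $|v|\le1$ and that $\int v\,d\mathcal N(0,\Sigma')=0$ for every positive definite $\Sigma'$ with the same diagonal as $\Sigma$. Then*
$$
\Big|\tfrac12\int v\,d\{\mathcal N(\mu,\Sigma)+\mathcal N(-\mu,\Sigma)\}\Big|\le7\max_j|\mu_j|/\sigma_0 .
$$

*Proof.* We may replace $v$ by its even part. Let $\hat v$ be its distributional Fourier transform, and put $q(\xi)=(\xi_j\xi_l)_{j<l}$.

*Step 1: the support of $\hat v$.* The pairing $\langle\hat v,e^{-\xi^\top\Sigma'\xi/2}\rangle$ is holomorphic where $\operatorname{Re}\Sigma'\succ0$. It vanishes for real $\Sigma'$ with the given diagonal, hence also for complex ones. Thus $\langle\hat v,e^{-\xi^\top\Sigma\xi/2+iw\cdot q(\xi)}\rangle=0$ for all real $w$. The Schwartz seminorms of these test functions grow polynomially in $w$, so Fourier inversion gives
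$$
\big\langle\hat v,\ e^{-\xi^\top\Sigma\xi/2}\,\Psi(q(\xi))\big\rangle=0\qquad\text{for all }\Psi\in C_c^\infty .
$$

Now $q_{12}q_{13}q_{23}=(\xi_1\xi_2\xi_3)^2$. Where this is positive, the formulas $\xi_1^2=q_{12}q_{13}/q_{23}$ and $\xi_j=q_{1j}/\xi_1$ recover $\pm\xi$ smoothly from $q$. Hence every even smooth function with compact support in $\{\xi_1\xi_2\xi_3\ne0\}$ has the form tested above. As $\hat v$ is even, it vanishes on that set. The same holds for any three distinct coordinates.

A function in $L^1(\mathbb R)$ with integral zero is an $L^1$ limit of functions whose Fourier transforms lie in $C_c^\infty(\mathbb R\setminus\{0\})$. Consequently, for every $x$,
$$
\int v(x+y)\prod_jf_j(y_j)\,dy=0 \tag{A.1}
$$
whenever the $f_j$ are integrable and at least three of them have integral zero.

*Step 2: interpolation.* Put $t_0=\max_j|\mu_j|/(\sigma_0\sqrt{2\pi})$. We may assume that $0<t_0<1$. The total variation distance between $\mathcal N(\mu_j,\sigma_0^2)$ and $\mathcal N(0,\sigma_0^2)$ is at most $t_0$. Their densities can therefore be written as
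$$
(1-t_0)f_j+t_0f_j'\qquad\text{and}\qquad(1-t_0)f_j+t_0f_j'',
$$
where $f_j,f_j',f_j''$ are probability densities.

Let $P_1(t)=\mathrm E\,v(x+y)$, where $x\sim\mathcal N(0,\Sigma-\sigma_0^2I)$ and, independently, the $y_j$ have densities $f_j+t(f_j'-f_j)$. Define $P_2(t)$ in the same way with $f_j''$. By (A.1), both are polynomials of degree at most two. Both are bounded by one on $[0,1]$, so Markov's inequality bounds their derivatives by $8$ there.

We have $P_1(0)=P_2(0)$ and $P_2(t_0)=0$. Hence $|\int v\,d\mathcal N(\mu,\Sigma)|=|P_1(t_0)|\le16t_0$. Since $v$ is even and $16/\sqrt{2\pi}<7$, the lemma follows. ∎

*Proof of Theorem 1.* Put $u(y)=\varphi(X^{(2)}\varsigma+y)-\alpha$. Its null mean is an analytic function of the off-diagonal entries of the $R_i$, on the convex set where $\Sigma\succ0$. By Lemma A1 this function is zero. So $u$ has mean zero under every centered normal law that is block diagonal with the same diagonal as $\Sigma$.

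Let $\mathcal L_i$ be the linear span of the centered normal densities for unit $i$ with the prescribed diagonal. Let $f_i$ be the density of $\frac12\{\mathcal N(\mu_i,\Sigma_i)+\mathcal N(-\mu_i,\Sigma_i)\}$. By Lemma A2 and the Hahn–Banach theorem, for each $\iota>0$ there is $h_i\in\mathcal L_i$ with $\|f_i-h_i\|_1\le7\varepsilon+\iota$. Then
$$
\int u\bigotimes_ih_i=0,\qquad\Big\|\bigotimes_if_i-\bigotimes_ih_i\Big\|_1\le(1+7\varepsilon+\iota)^N-1 .
$$
Since $|u|\le1$, letting $\iota\to0$ proves (2). For the last assertion, keep only the terms $s=\pm(1,\dots,1)$; the others are nonnegative. ∎

*Proof of Theorem 2.* Rescale so that $\nu=1$, and define $u$ as before. Within a unit, $R_{jl}=\rho_j\cdots\rho_{l-1}$ for $j<l$, where $\rho_j$ is the correlation across the $j$th gap. By Lemma A1 the null mean of $u$ vanishes for all $\rho_j\in(-1,1)$ and all $\sigma^2$ in an interval. By analyticity, all Taylor coefficients at $(\sigma^2,\rho)=(0,0)$ of
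$$
\Big\langle\hat u,\ e^{-\xi^\top\Sigma_0\xi/2}\exp\Big\{-\sigma^2\Big(\tfrac12|\xi|^2+\sum_{j<l}\xi_j\xi_l\,\rho_j\cdots\rho_{l-1}\Big)\Big\}\Big\rangle
$$
vanish. Here $\Sigma_0$ is $\Sigma$ at $\sigma^2=0$, and the sum runs over pairs within units.

Let $B=\{j_1<\dots<j_{2r}\}$ contain an even number of observations from each unit. Take the product of the $\rho_j$ over the intervals $[j_1,j_2),[j_3,j_4),\dots$. These $r$ intervals are separated, so they give the only way to obtain that product from $r$ factors of the exponent. The coefficient of $\sigma^{2r}$ times that product is thus $\pm\langle\hat u,e^{-\xi^\top\Sigma_0\xi/2}\prod_{j\in B}\xi_j\rangle$. Therefore the derivative $\prod_{j\in B}\partial_j$ of $\mu\mapsto\mathrm E_\mu u$ vanishes at $0$.

Let $\tilde u$ be $u$ averaged over the random effects, and let $W\sim\mathcal N(0,I)$. In terms of Hermite polynomials,
$$
\mathrm E_\mu u=\sum_\gamma\mu^\gamma\,\mathrm E\{\tilde u(W)H_\gamma(W)\}/\gamma! .
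$$
Averaging over $s$ removes each $\gamma$ of odd degree in some unit. We have just shown that the remaining terms with all $\gamma_j\le1$ vanish. By the Cauchy–Schwarz inequality, the square of what is left is at most
$$
\sum_{\max_j\gamma_j\ge2}\mu^{2\gamma}/\gamma!\le\tfrac12e^{|\mu|^2}\sum_j\mu_j^4 .\qquad∎
$$

## Appendix B. Derivation of $\zeta$

We write $\tilde O(x)$ for $O(x\log^CT)$. An event is *overwhelming* if its complement has probability $O(T^{-B})$ for every $B$. All estimates concern large $T$. For the finitely many other values, let $\zeta$ be a standard normal vector independent of the data.

### B.1 Preliminaries

Project $Y$ onto the orthogonal complement of the columns of $X^{(2)}$, and reparameterize $\psi$. This gives $y\sim\mathcal N(X\psi,\Sigma)$, where now $X^\top X=I_p$. The projected $Q_j$ still satisfy (A2), because the traces change by $O(1)$. Put $r=(I-XX^\top)y$ and
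$$
a(\omega)=\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1/2},\qquad P(\omega)=\Sigma^{-1}-aa^\top .
$$

We need a norm in which both the noise and these matrices are bounded. For a small fixed $\iota_0>0$, the equation
$$
\Gamma=XX^\top+I/T+\iota_0\Big\{\sum_jQ_j\Gamma Q_j+\sum_{|\gamma|\le m}\int_{\Omega_0}(\partial^\gamma\Sigma^{-1})\,\Gamma\,(\partial^\gamma\Sigma^{-1})\,d\omega\Big\}
$$
is a contraction in trace norm. Its solution is positive definite and has bounded trace. The norm $\|v\|_*^2=v^\top\Gamma v$ satisfies
$$
|X^\top v|\le\|v\|_*,\qquad|v|^2\le T\|v\|_*^2,\qquad\|v\|_*\le C|v| .
$$
The equation makes each $Q_j$ bounded in this norm. By Sobolev's inequality it does the same for $\Sigma(\omega)^{-1}$, uniformly on $\Omega_0$. Hence $XX^\top$, $P$ and all derivatives of $P$ in $\omega$ are bounded too.

Call a smooth scalar or vector function of $r$ *tame* if it and its Fréchet derivatives of each order, in the norm $\|\cdot\|_*$, are $\tilde O(1)$ on $\{\|r\|_*\le2\log T\}$. Call it *small* if it is $T^{-1}$ times a tame function. Sums, products and derivatives along tame fields preserve tameness. For tame fields $u,v$, the functions $X^\top u$, $u^\top v/T$ and $\operatorname{div}u/T$ are tame. The last holds because a trace is at most $T$ times any operator norm.

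Define
$$
J_{kj}(\omega)=\operatorname{tr}(PQ_kPQ_j)/T,\qquad q_k(\omega)=r^\top PQ_kPr/T,\qquad\tilde\theta(\omega)=J^{-1}q .
$$
By (A2), $J$ stays in a compact set of positive definite matrices. For $x$ in a small fixed neighborhood $U$ of $\theta(K)$, let $\pi(x,J)$ minimize $\{x-\theta(\omega)\}^\top J\{x-\theta(\omega)\}$ over $\overline\Omega_0$. This map is smooth. Shrinking $U$, extend it to an $\Omega_0$-valued map with bounded derivatives. By (A1) and Hadamard's lemma,
$$
x-\theta(\pi(x,J))=\sum_l\Phi_l(x)\,k_l(x,J),\qquad x\in U, \tag{B.1}
$$
for smooth functions $k_l$ with bounded derivatives.

Starting from a fixed $\omega_0\in\Omega_0$, set
$$
\omega_1=\pi(\tilde\theta(\omega_0),J(\omega_0)),\qquad\hat\omega=\pi(\tilde\theta(\omega_1),J(\omega_1)),\qquad z=a(\hat\omega)^\top y .
$$
Both $\omega_1$ and $\hat\omega$ are tame. Without an argument, $\tilde\theta$, $J$, $q$ and $P$ are henceforth evaluated at $\omega_1$.

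**Lemma B1.** *Uniformly over $\psi$ and the true $\omega\in K$, the following hold on an overwhelming event.*

1. *The norms $\|r\|_*$ and $\|y-X\psi\|_*$ are at most $\log T$.*
2. *Both $\tilde\theta-\theta(\omega)$ and $\hat\omega-\omega$ are $\tilde O(T^{-1/2})$.*
3. *The restricted score is $\tilde O(1)$ at $\hat\omega$. At $\omega$ it equals $TH(\hat\omega)(\hat\omega-\omega)+\tilde O(1)$, where $H=\frac12\dot\theta^\top J\dot\theta$.*
4. *$\min(LR,\log T)=\min(|z|^2,\log T)+\tilde O(T^{-1})$.*

*Proof.* Part 1 follows from the bound on $\operatorname{tr}\Gamma$. For every $\omega'$, $\tilde\theta(\omega')$ is unbiased for $\theta(\omega)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and Sobolev's inequality show that $\tilde\theta(\omega')-\theta(\omega)$ and its first derivatives are $\tilde O(T^{-1/2})$, uniformly in $\omega'$. This gives part 2, and also $\omega_1-\omega=\tilde O(T^{-1/2})$.

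The restricted score at $\omega'$ is $\frac T2\dot\theta^\top J(\tilde\theta-\theta)$, with every factor evaluated at $\omega'$. Compare this at $\omega'=\hat\omega$ with the normal equation defining $\hat\omega$ to get the bound $\tilde O(1)$. Its derivative is $-TH(\omega')+\tilde O(T^{1/2})+O(T|\omega'-\omega|)$, which gives the rest of part 3.

For part 4, the null and full profile log-likelihoods differ by $\frac12|a(\omega')^\top y|^2$. So $LR$ lies between the values of $|a(\omega')^\top y|^2$ at their two maximizers. If $|\psi|>\log^2T$, all such values exceed $\log T$.

Otherwise both profiles differ from the restricted log-likelihood by terms that are $\tilde O(1)$ along with their derivatives, apart from additive constants. The restricted log-likelihood is uniformly within $\tilde O(T^{1/2})$ of its mean. By (A2), that mean falls by at least $cT|\omega'-\omega|^2$ away from $\omega$. Hence both maximizers are consistent, and part 3 and the Hessian bound place them within $\tilde O(T^{-1})$ of $\hat\omega$. ∎

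### B.2 An exact Stein identity

Choose a tame cutoff $\chi_0\in[0,1]$ that vanishes unless $\|r\|_*<2\log T$ and $\tilde\theta\in U$. Let it equal one when $\|r\|_*\le\log T$ and $\tilde\theta$ lies in a smaller neighborhood of $\theta(K)$. Put $\chi=\exp(1-1/\chi_0)$.

Let $\mathcal C$ be the class of smooth functions of $r$ whose derivatives of each order, including order zero, are $O(T^\iota\chi^{1-\iota})$ for every $\iota\in(0,1)$. It contains $\chi$. It is closed under multiplication by tame functions and under differentiation along tame fields.

Write $F\equiv F'$ when $F$ and $F'$ have the same null expectation for every $\omega\in\Omega$. On functions of $z$, put $D_i=z_i-\partial_i$. A monomial operator $z^\gamma\partial^{\gamma'}$ has *order* $|\gamma'|$, *weight* $|\gamma|-|\gamma'|$ and *degree* $|\gamma|+|\gamma'|$. All sums below have boundedly many terms.

**Lemma B2.** *Let $c\in\mathcal C$, and let $F$ be smooth with derivatives of polynomial growth. Then*
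$$
c\,(D_iF)(z)\equiv\sum_{j\ge1}T^{-j}\sum_Bc_{jB}\,(BF)(z). \tag{B.2}
$$
*Each $B$ is a monomial of order at most $j+1$, weight at most $1$ and degree at most $2j+2$. The coefficients $c_{jB}\in\mathcal C$ are linear in $c$ and do not depend on $F$.*

*Proof. Step 1: eliminating $\theta$.* A null density $f$ satisfies $(v^\top y)f=-\partial_{\Sigma v}f$ for every constant vector $v$. Fix constant vectors $v_1,\dots,v_d$ and $b$. The operators $V_{kj}=-\partial_{Q_jv_k}$ commute. Put
$$
\Delta=\det V,\qquad\Delta_jf=\sum_k(\operatorname{adj}V)_{jk}\{(v_k^\top y)f\}.
$$
Cramer's rule gives $\Delta_jf=\theta_j\Delta f$, and hence
$$
\Delta\{(b^\top y)f\}+\sum_j\partial_{Q_jb}\Delta_jf=0. \tag{B.3}
$$

The commutator $[\Delta,\Delta_j]$ has constant coefficients. Set $\mathcal L_0=1$ and, adding indices in a fixed order,
$$
\mathcal L_{\gamma+e_j}=\{\Delta_j\Delta+(2|\gamma|+1)[\Delta,\Delta_j]\}\mathcal L_\gamma .
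$$
Since $\Delta^{2|\gamma|+1}\Delta_j=\{\Delta_j\Delta+(2|\gamma|+1)[\Delta,\Delta_j]\}\Delta^{2|\gamma|}$, induction gives $\mathcal L_\gamma f=\theta^\gamma\Delta^{2|\gamma|}f$. If $\Phi_l=\sum\Phi_{l\gamma}\theta^\gamma$ has degree $n_l$, it follows that
$$
\sum_\gamma\Phi_{l\gamma}\,\Delta^{2(n_l-|\gamma|)}\mathcal L_\gamma f=0. \tag{B.4}
$$

In (B.3) and (B.4), move all multiplications to the left of the derivatives. Each extra term, like each term containing $[\Delta,\Delta_j]$, carries a factor $v_k^\top Q_jv_l$ or $b^\top Q_jv_k$. The resulting identities hold at each point for all vectors. We may therefore let the vectors depend on $y$, reading the derivatives of $f$ as multilinear forms $d^nf[u_1,\dots,u_n]$.

*Step 2: integration by parts.* Take $v_k=PQ_kPr/T$, and let $b$ be the $i$th column of $a(\hat\omega)$. Then $v_k^\top y=q_k$ and $b^\top y=z_i$, and the extra factors are small. Each field $Q_jv_k$ is small, and its divergence is $J_{kj}$ plus a small function.

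Let $\mathcal O_j$ denote any sum of products of at most $j$ derivatives along tame fields, with tame coefficients. We use the recursion
$$
d^nf[u_1,\dots,u_n]=\partial_{u_1}\big(d^{n-1}f[u_2,\dots,u_n]\big)-\sum_{l\ge2}d^{n-1}f[u_2,\dots,\partial_{u_1}u_l,\dots,u_n].
$$
For small fields, the adjoint of $\partial_u$ is $-\operatorname{div}u+T^{-1}\mathcal O_1$, and $\partial_{u_1}u_l$ is $T^{-1}$ times a small field. By induction, the adjoint of $f\mapsto d^nf[u_1,\dots,u_n]$ is
$$
\prod_l(-\operatorname{div}u_l)+\sum_{j\ge1}T^{-j}\mathcal O_j .
$$

Terms of (B.3) may also contain one field $w=Q_jb$, which is not small. This field and its partial derivatives in $\hat\omega$ are columns of matrices $A'X$, with $A'$ and its transpose bounded in $\|\cdot\|_*$. Along such a field, a form $r^\top A''r/T$ built from the matrices of B.1 has a small derivative. By the chain rule, so do $\omega_1,\hat\omega,q$ and $J$, and $\operatorname{div}w$ is small.

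For $u=Q_jv_k=A''(\omega_1)r/T$ we have
$$
\partial_wu=T^{-1}A''w+T^{-1}\sum_l(\partial_lA'')r\;\partial_w\omega_{1l}.
$$
This is a small field with small divergence. Applying the recursion with $w$ first, the adjoint of $d^{n+1}f[w,u_1,\dots,u_n]$ is therefore $-\prod_l(-\operatorname{div}u_l)\,\partial_w+\sum_{j\ge1}T^{-j}\mathcal O_{j+1}$.

Multiply (B.3) and (B.4) by a function $E$, divide by the appropriate power of $\det J$, and integrate. Here $E$ is a sum of terms of the form $cF(z)$, so there are no boundary terms. To leading order, $V$ becomes $J$ and $\Delta_j$ becomes $\tilde\theta_j\det J$. We obtain
$$
z_iE-\sum_j\tilde\theta_j\,\partial_{Q_jb}E\equiv\sum_{j\ge1}T^{-j}\{\mathcal O_j(z_iE)+\mathcal O_{j+1}E\}, \tag{B.5}
$$
$$
\Phi_l(\tilde\theta)E\equiv\sum_{j\ge1}T^{-j}\mathcal O_jE . \tag{B.6}
$$

*Step 3: conclusion.* By (B.1) and (B.6), we may replace $\tilde\theta$ by $\theta(\hat\omega)$ in (B.5), changing only the $\mathcal O_{j+1}$. The derivative on the left is then along $\Sigma(\hat\omega)b$. This vector lies in the column space of $X$, so it leaves $r$ fixed and moves $z$ in the $i$th unit direction. For $E=cF(z)$, the left side is thus $c\,D_iF$.

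Finally, $X^\top y$ is an affine function of $z$ with tame coefficients. So a derivative along a tame field acts on $F(z)$ as a tame combination of the operators $\partial_k$ and $z_l\partial_k$. This gives (B.2). ∎

**Lemma B3.** *Fix an integer $L\geq1$. If $|\gamma|\ge5L$, then $c\,D^\gamma F\equiv\sum_{j\ge L}T^{-j}\sum_Bc_{jB}\,BF$, where $c_{jB}\in\mathcal C$ and each $B$ has order at most $|\gamma|+j$ and weight at most $|\gamma|$.*

*Proof.* We keep all terms in the form $T^{-j}c'D^{\gamma'}BF$, with
$$
|\gamma'|\ge|\gamma|-5j,\qquad|\gamma'|+\operatorname{order}B\le|\gamma|+j,\qquad|\gamma'|+\operatorname{weight}B\le|\gamma| .
$$
If $j<L$, then $\gamma'\ne0$, and we apply (B.2) to one factor $D_i$. Move each new monomial, which comes with a factor $T^{-j'}$, to the right of the remaining $D$'s.

A commutator with $D_l$ removes that factor, lowers the degree by one, does not raise the order, and raises the weight by at most one. Hence at most $1+(2j'+2)\le5j'$ factors are lost, and the three inequalities persist. Stop when $j\ge L$. ∎

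### B.3 The conditional density of $\zeta$

Let $g_s$ be the $\mathcal N_p(0,sI)$ density. Put
$$
\delta=T^{-1+\eta/2},\qquad\rho=(1-\delta^2)^{1/2},\qquad R=4(\log T)^{1/2},\qquad n=5L,
$$
where $L$ will be chosen large. Define $G_{s,x}(z)=g_s(z-x)/g_1(z)$ and $F_0=G_{1/2,0}$. Then $G_{1,0}=1$, and
$$
M(\zeta,z):=g_{\delta^2}(\zeta-\rho z)=g_1(\zeta)\,G_{\delta^2,\rho\zeta}(z).
$$
We shall perturb the kernel $M$ so that its null mean is exactly $g_1(\zeta)$.

For any $f$, $D_i(f/g_1)=-\partial_if/g_1$. The heat equation and Taylor's formula along $s(\tau)=(1-\tau)/2+\tau s$ give
$$
G_{s,x}=\sum_{l<n}\frac{\mathcal A^lF_0}{l!}+\mathcal A^nF_{s,x},\qquad F_{s,x}=\int_0^1\frac{(1-\tau)^{n-1}}{(n-1)!}\,G_{s(\tau),\tau x}\,d\tau, \tag{B.7}
$$
where $\mathcal A=\frac12(s-\frac12)\sum_iD_i^2+x\cdot D$. The operator $\mathcal A^n$ contains only terms $D^\gamma$ with $n\le|\gamma|\le2n$, so Lemma B3 applies to the remainder. We need two cases.

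For $(s,x)=(1,0)$, the integral formula gives $\partial^\gamma F_{1,0}=O\{(1+|z|)^{-2n-|\gamma|}\}$. So $BF_{1,0}$ is bounded whenever $B$ has weight at most $2n$.

For $s=\delta^2$ and $|x|\le R$, note that $\delta^2\le s(\tau)\le\frac12$ and $1-\tau\le2s(\tau)$. Also
$$
G_{s(\tau),\tau x}\le s(\tau)^{-p/2}\exp\{3R^2/2-|z-\tau x|^2/(8s(\tau))\}.
$$
Each derivative costs a factor $s(\tau)^{-1/2}$, apart from powers of $R$ and of $|z-\tau x|/s(\tau)^{1/2}$. If $B$ has order at most $2n+j$, it follows that
$$
T^{-j}\sup_z|BF_{s,x}|=\tilde O(T^{24}\delta^{-p-2}T^{-j\eta/2}).
$$
One derivative in $x$ costs at most another factor $\tilde O(\delta^{-1})$.

Call a quantity *negligible* if it is $O(T^{-A-9})$, uniformly in $y$ and $|\zeta|\le R$. Take $L$ so large that the remainders produced by Lemma B3, and their $\zeta$-gradients, are negligible even after multiplication by $T$.

The functions $D^\gamma F_0$ form a basis for the polynomial multiples of $F_0$, a space preserved by every monomial operator. Repeated use of (B.2) therefore gives
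$$
c\,D^\gamma F_0\equiv\Lambda_\gamma(c)F_0+\text{negligible}.
$$
Here $\Lambda_\gamma$ is linear, $\Lambda_0$ is the identity, and $\Lambda_\gamma(c)\in T^{-1}\mathcal C$ for $\gamma\ne0$. For $|\gamma|\ge n$ we take $\Lambda_\gamma=0$, by Lemma B3.

Let $b_\gamma(s,x)$ be the coefficient of $D^\gamma$ in the formal series $e^{\mathcal A}$. For a polynomial $w(\zeta)$ with coefficients in $\mathcal C$, put
$$
\Lambda w=\sum_{|\gamma|<n}b_\gamma(\delta^2,\rho\zeta)\,\Lambda_\gamma(w),
$$
with $\Lambda_\gamma$ acting on the coefficients. This is again a polynomial in $\zeta$, and $I-\Lambda$ gains a factor $T^{-1}$. The Gaussian moment generating function gives $\int b_\gamma(\delta^2,\rho\zeta)g_1(\zeta)\,d\zeta=b_\gamma(1,0)$. So (B.7) yields
$$
wM\equiv g_1(\zeta)(\Lambda w)F_0(z),\qquad\chi\equiv\Big(\int g_1\Lambda\chi\,d\zeta\Big)F_0(z), \tag{B.8}
$$
up to terms that are negligible together with their $\zeta$-gradients.

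The polynomial $\Lambda\chi-\int g_1\Lambda\chi$ has Gaussian mean zero and coefficients in $T^{-1}\mathcal C$. By its Hermite expansion it equals $\operatorname{div}(g_1w_0)/g_1$, where $w_0$ is a polynomial vector field with coefficients in $T^{-1}\mathcal C$. Put $w=\sum_{l<L}(I-\Lambda)^lw_0$. Then $\Lambda w-w_0$ has coefficients in $T^{-L-1}\mathcal C$. By (B.8) there is a negligible function $\varrho(\zeta,y)$ such that, for each $|\zeta|\le R$,
$$
\chi M-\operatorname{div}_\zeta(wM)-\chi g_1(\zeta)-\varrho\equiv0 .
$$
On the ball $|\zeta|\le R$, define
$$
k(\zeta\mid y)=g_1(\zeta)+(1-T^{-A})\{\chi M-\operatorname{div}_\zeta(wM)-\chi g_1(\zeta)-\varrho\}. \tag{B.9}
$$

*Proof of Theorem 3.* We first check that $k$ is a subprobability density. Suppose that $|\zeta|\le R$ or $|z|\le2R$. We claim that
$$
|\operatorname{div}_\zeta(wM)|\le\chi M+\varrho', \tag{B.10}
$$
where $\varrho'$ is $O(T^{-A-9})$ both uniformly and in $L^1(d\zeta)$.

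Where $|\zeta-\rho z|>\delta\log T$, this follows from the Gaussian factor in $M$. Elsewhere the left side is $O(T^{-\eta/2+2\iota}\chi^{1-\iota}M)$ for every $\iota$. Put $B=2(A+p+9)$ and choose $\iota$ with $(B+2)\iota<\eta/2$. If $\chi\ge T^{-B}$, the bound is at most $\chi M$. Otherwise it is at most $T^{-B/2}M$, and $M\le T^p$. This proves (B.10).

On the ball, $g_1$ is at least a constant times $T^{-8}$. Hence $k\ge T^{-A}g_1-O(T^{-A-9})\ge0$.

If $|z|\le2R$, the function $\chi M-\operatorname{div}_\zeta(wM)$ integrates to $\chi$ over $\mathbb R^p$ and is at least $-\varrho'$. If $|z|>2R$, it is negligible on the ball. In both cases
$$
\int_{|\zeta|\le R}k\,d\zeta\le1-T^{-A}\int_{|\zeta|>R}g_1+\tilde O(T^{-A-9})\le1 .
$$
Place the remaining mass outside the ball, with density proportional to $g_1$, and draw $\zeta$ from the resulting law.

By (B.9), the unconditional null density of $\zeta$ is $g_1$ on the ball. It is then $g_1$ outside the ball as well. This proves (a).

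By Lemma B1, $\chi=1$ on an overwhelming event. There (B.10) gives $k\le T^{-A}g_1+2M+O(T^{-A-9})$. Except with conditional probability $O(T^{-A})$, either $|\zeta|>R$ or $|\zeta-\rho z|\le\delta\log T$. If $|z|\le R/2$, the ball has conditional mass $1-O(T^{-A})$. It follows that, with probability $1-O(T^{-A})$,
$$
\min(|\zeta|^2,\log T)=\min(|z|^2,\log T)+\tilde O(\delta).
$$
Part 4 of Lemma B1 now gives (b). ∎

## Appendix C. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* An invariant test is a function of $y$. Let $\mathrm E$ refer to the joint law in which $\omega\sim\Pi$ and $y$ has the null density $f_\omega$. Let $g(x)$ be the mean of $\exp(\mu_0\sqrt x\,U_1-\mu_0^2/2)$, where $U$ is uniform on the unit sphere of $\mathbb R^p$. This function is smooth, with $g'>0$ on $[0,\infty)$. We have
$$
\mathcal P(\varphi)=\mathrm E(\varphi B),\qquad B(y)=\mathrm E\{g(|a(\omega)^\top y|^2)\mid y\},\qquad\mathrm EB^2=O(1).
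$$

Integration by parts in $\omega$ gives $\mathrm E(\nabla\log f_\omega+\nabla\log\Pi\mid y)=0$. By Lemma B1, on an overwhelming event,
$$
\nabla\log f_\omega=TH(\hat\omega)(\hat\omega-\omega)+\tilde O(1),
$$
$$
g(|a(\omega)^\top y|^2)=g(|z|^2)\{1+b(y)^\top(\omega-\hat\omega)+\tilde O(T^{-1})\},
$$
with $b(y)=\tilde O(1)$. For any fixed $B'$, we also have $|\nabla\log\Pi|\le T^{\eta/2}$ unless $\Pi(\omega)<T^{-B'}$, an event of probability $O(T^{-B'})$.

The variables involved have second moments bounded by a fixed power of $T$. Take $B'$ large. By the Cauchy–Schwarz and Markov inequalities, the exceptional events contribute $O(T^{-1})$ to the conditional means, outside a set of $y$ of probability $O(T^{-4})$. Off that set, $\mathrm E(\omega-\hat\omega\mid y)=O(T^{-1+\eta})$, and so
$$
B=g(|z|^2)\{1+O(T^{-1+\eta})\}.
$$

With $C_0=g(c_\alpha)$,
$$
\mathcal P(\varphi)-\mathcal P(\varphi_e)=C_0\{\mathcal S(\varphi)-\alpha\}+\mathrm E\{(\varphi-\varphi_e)(B-C_0)\}.
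$$
Consider the layer $\big||z|^2-c_\alpha\big|\le CT^{-1+\eta}$, with $C$ large. Given $r$, $z$ is normal with bounded density, so the layer has probability $O(T^{-1+\eta})$. On it, $B-C_0=O(T^{-1+\eta})$.

Off the layer, $\varphi_e$ is the indicator of $B>C_0$, so the integrand is nonpositive. It is zero when $\varphi$ is based on $LR$ or $LR^*$. These statements fail on events of probability $O(T^{-4})$, which contribute $O(T^{-2})$. The theorem follows. ∎

*Proof of Theorem 5.* Take $\theta=(\sigma_1^2,\sigma_1^2\rho_1,\sigma_2^2,\sigma_2^2\rho_2)$. Then (A2) holds. If $h=j/l$ is rational, (A1) holds with $\Phi=\theta_2^j\theta_3^l-\theta_4^l\theta_1^j$, and Theorem 3 applies.

If $h$ is irrational, Lemma A1 shows that an exact test remains exact when $\rho_1$ and $\rho_2$ vary freely. The within-unit sums and differences then form four independent normal samples with unrelated variances. The null model has a complete sufficient statistic, so the test has level $\alpha$ conditionally on it (Lehmann and Romano, 2005, Chapter 4). Given that statistic, the two-sided likelihood ratio increases with the absolute mean of the first group. Hence Student's test is optimal.

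Now let $h$ be arbitrary. Let $Z$ be the mean of the first group, standardized by its true variance $v$. It is independent of $r$, and $z=Ze^{-V}$, where $V=\frac12\log\{v(\hat\omega)/v\}$.

Let $\varphi$ be an exact test that agrees with $1\{|Z|>ce^V\}$ outside a layer of width $O(N^{-1+\eta})$, except with probability $O(N^{-4})$. Put $B(Z)=e^{-\mu_0^2/2}\cosh(\mu_0Z)$. Since $1\{|Z|>c\}$ also has size $\alpha$, its two-sided power exceeds that of $\varphi$ by
$$
\mathrm E_0\big[\,|1\{|Z|>c\}-\varphi|\;|B(Z)-B(c)|\,\big]=c^2\phi(c)B'(c)\,\mathrm EV^2+o(N^{-1}). \tag{C.1}
$$
The layer contributes $\tilde O(N^{-3/2+\eta})=o(N^{-1})$. The same formula applies to Student's test with its own variance estimate, for which $\mathrm EV^2\sim1/(2N)$.

The four log sample variances each have asymptotic variance $2/N$. In each group, the average of the two log variances is a free parameter. Their difference is $\log\{(1+\rho_k)/(1-\rho_k)\}$, whose derivative in $\lambda$ is $-1/\sinh\lambda$ in the first group and $-h/\sinh(h\lambda)$ in the second. By Lemma B1, $\hat\omega$ is asymptotically efficient, and therefore
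$$
\mathrm EV^2\sim\frac1{4N}\Big\{1+\frac{\sinh^2(h\lambda)}{\sinh^2(h\lambda)+h^2\sinh^2\lambda}\Big\}.
$$
Subtracting the two instances of (C.1) gives (3).

Lemma B1 does not use the polynomials in (A1). So for irrational $h$, a statistic with the properties in Theorem 3 would give an exact test that beats Student's test for large $N$. This is impossible. ∎
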